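# Noisy Zeroth-Order Non-Convex Optimization for Cooperative Multi-Agent Systems with Unknown Smoothness in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents jointly controls $d$ variables. Each agent sees a bounded noisy reading of its own cost and receives the other readings with a delay. Under noise the smoothing radius cannot simply be made small, and existing methods need it to be tuned to the objective. We show that the agents can learn the entire smoothing covariance at a lower-order cost. Our algorithm is given no smoothness information. It reaches $\|\nabla f\|_*^2=O(L(d^2/T)^{1/3})$ simultaneously for every norm in which the nonconvex objective is $L$-smooth. This is the best known dependence on $d$ and $T$ for a tuned method in the Euclidean norm. The delay and the logarithm of the condition number affect only the length of a transient, and they do so polynomially. The same algorithm adapts to an unknown Hölder exponent, which may differ from one direction or agent to another, with no logarithmic loss in $T$.

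## I. Introduction

In a cooperative multi-agent system, every agent sets one block of a decision vector and incurs a cost that depends on all the blocks. Wind farm control is the standard example [3]. A model of the costs is often unavailable, so the agents perturb their actions and infer slopes from what they observe [4]–[6].

The perturbation smooths the objective. A wide perturbation hides the gradient, and a narrow one is lost in the measurement noise. For smooth nonconvex objectives, balancing these effects gives a squared gradient of order $(d^2/T)^{1/3}$ after $T$ readings [7]. Tang, Ren and Li [2] proved a cooperative version with additional network factors. The balance depends on the smoothness of the objective.

Zheng, Javidi and Touri [1] sought a cooperative method that needs no such knowledge and whose performance still matches the instance. They proved that diminishing step sizes and radii give convergence when the readings are exact, and they warned that noise undermines a small radius. There is a second obstacle. Agents have different units and sensitivities, and their actions are coupled, so the right radius depends on the direction. The guarantees for a scalar radius therefore degrade polynomially with the condition number, even after tuning.

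Other adaptive methods address parts of this problem. The parameter-free zeroth-order methods of [8], [9] work in a geometry supplied by the user. Covariance adaptation is a successful heuristic [10], with guarantees for quadratic and convex objectives [11], [12]. Multidimensional backtracking [13] searches for a diagonal preconditioner by cutting planes, using convexity and exact gradients. We know of no earlier guarantee that adapts to the geometry of a general nonconvex objective from one-point noisy readings.

We give such a guarantee. The agents keep a convex set of candidate covariances and run a stochastic descent with a central candidate. Our main step shows that when this descent stalls, a short experiment either refutes the candidate or certifies stationarity in all geometries at once. Only polynomially many refutations can occur.

Several ingredients are borrowed. Searching over geometries by cutting planes follows [13], and we use the center-of-gravity method of Levin and Newman. The determinant criterion comes from optimal design [15]. Gaussian estimates of Hessians are used in [11], [12]. It is also known that the Hessian trace governs the cost of a random step; see [14] and its references.

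**Notations.** Vectors are columns. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,X\rangle=\operatorname{tr}(AX)$ for symmetric matrices. The derivative along a vector $v$ is $\partial_v$. With $z\sim\mathcal N(0,I_d)$, we set
$$P_\Gamma f(x)=\mathbb E f(x+\Gamma^{1/2}z)\quad(\Gamma\succeq0),\qquad |w|_\Gamma=(w^\top\Gamma^{-1}w)^{1/2}\quad(\Gamma\succ0).$$
The letter $C$ denotes absolute constants.

## II. Problem Formulation

Agent $i\in\{1,\dots,n\}$ controls $x^i\in\mathbb R^{d_i}$, and $d=\sum_i d_i$. The agents seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x^1,\dots,x^n).$$

At each instant they play one joint action $x$. Agent $i$ then obtains a reading in $[0,1]$ whose conditional mean, given $x$ and the past, is $f_i(x)$. The noise is otherwise arbitrary and may depend on the action. Readings are sent to the other agents with time stamps. Below, "the reading" of an instant means the average of the $n$ local readings.

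The agents share a clock, a source of fresh random numbers, and a starting point $x_{\rm init}$. Once the readings have arrived, they can therefore all perform the same computation. We count instants and do not charge for local computation. Let $\Delta=f(x_{\rm init})-\inf f\le1$.

## III. The Main Results

The algorithm has a tolerance $\varepsilon$ and an integer parameter $\ell$. Corollary 1 will put both on a fixed schedule. Set
$$\eta=\frac\varepsilon d,\quad N=\Big\lceil\frac{\ell^{29}}{\eta^2}\Big\rceil,\quad \Lambda=N\ell\eta^2,\quad \tau=\ell^{-20},\quad u_0=2^{-8\ell}.$$
The state consists of a point $x$, initially $x_{\rm init}$, and a convex set $\mathcal K$ of symmetric matrices, initially
$$\mathcal K_0=\{X\succeq0:\operatorname{tr}X\le4^\ell\}.$$

For a function $\psi\ge0$, the *$\psi$-center* of $\mathcal K$ is the mean of the density on $\mathcal K$ proportional to $\psi^{d^2}$. The algorithm works in rounds. At the start of a round, the smoothing covariance $\Sigma$ is set to the center for $\psi(X)=(\det X)^{1/d}$. It stays fixed during the round.

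To *measure* a scalar, vector or symmetric matrix is to estimate it from fresh readings, as described in Lemma 3. The measurement is *accurate* if its error $E$ has $|E|$, $\|\Sigma^{1/2}E\|$ or $\|\Sigma^{1/2}E\Sigma^{1/2}\|_F$, respectively, at most $\varepsilon/(2d)$.

To *test* a matrix $A$ is to measure it, obtaining $\hat A$, and to update
$$\mathcal K\leftarrow\{X\in\mathcal K:|\langle\hat A,X\rangle|\le2\varepsilon\}.$$
**A round ends immediately if a test removes $\Sigma$ from $\mathcal K$.** One family of tested matrices is
$$V(y,s)=s^{-1/2}\int_{u_0}^s\nabla^2P_{u\Sigma}f(y)\,du,\qquad s\in\{\tau,1\}.$$

A round has the following steps.

1. Put $x_0=x$. For $k=0,\dots,N-1$, play $x_k+\Sigma^{1/2}z_j$ for $\ell$ independent standard Gaussian vectors $z_j$, and wait $\ell$ instants. Let $\sigma_j=1$ with probability equal to the $j$th reading, and $\sigma_j=-1$ otherwise. Set
$$x_{k+1}=x_k-\eta\,\Sigma^{1/2}\sum_{j=1}^\ell\sigma_jz_j.$$

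2. Test $V(x_0,1)$, $V(x_N,1)$ and $\bar A=\frac1N\sum_{k<N}\nabla^2P_\Sigma f(x_k)$.

3. Measure $f(x_0)-f(x_N)$. If the estimate is at least $\Lambda\varepsilon$, *accept*: set $x=x_N$ and end the round.

4. Choose $\bar x$ uniformly from $x_0,\dots,x_{N-1}$ and measure $\nabla P_\Sigma f(\bar x)$, obtaining $\bar g$. If $\|\Sigma^{1/2}\bar g\|>7\varepsilon/\sqrt d$, end the round.

5. Draw $y,y_1,\dots,y_{\ell^7}$ independently and uniformly from the ellipsoid $\{y':|y'-\bar x|_\Sigma\le\ell^{-2}\}$. Test each $V(y_j,\tau)$. Measure $\nabla P_{\tau\Sigma}f(y)$, obtaining $g$. If $g=0$, stop with output $\hat x=y$.

6. Let $\Sigma'$ be the center of the current $\mathcal K$ for $\psi(X)=g^\top Xg$. Put
$$q=\frac{\Sigma'g}{\sqrt{g^\top\Sigma'g}},\qquad w=y-\bar x,\qquad \Gamma(u)=\big(\tau+(1-\tau)u\big)\Sigma+u(1-u)\Sigma'.$$
Test the three matrices
$$A_1=\int_0^1\partial_q\nabla^2P_{\Gamma(u)}f(y)\,du,\qquad A_2=\int_0^1(1-2u)\,\partial_q\nabla^2P_{\Gamma(u)}f(y)\,du,$$
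$$A_3=\int_0^1\!\int_1^{1/\varepsilon}\partial_q\partial_w\nabla^2P_{u\Sigma}f(\bar x+sw)\,du\,ds.$$
If $\Sigma$ and $\Sigma'$ both remain in $\mathcal K$, stop with output $\hat x=y$. If only $\Sigma'$ was removed, repeat this step.

We call Steps 5 and 6 an *audit*.

### A. Analysis

Regularity is required only of the average cost.

**Assumption 1 (Objective function).** The function $f$ is differentiable, and for some $p_0\in(1,2]$ and $L_0>0$,
$$\|\nabla f(x)-\nabla f(y)\|\le L_0\|x-y\|^{p_0-1}\quad\text{for all }x,y.$$

**Assumption 2 (Communication delay).** Each local reading reaches all agents within $B$ instants.

**Assumption 3 (Parameters).** For a sufficiently large absolute constant $\ell_0$,
$$\ell\ge\max\{\ell_0,\ B,\ (2d)^{1/(p_0-1)},\ \log_2L_0\},\qquad 2^{-\ell}\le\varepsilon\le\ell^{-3}.$$

The constant $L_0$ enters only through its logarithm. The rate is set by a finer notion. For $p\in[p_0,2]$, say that $f$ is *$(p,L)$-smooth along $v$* if
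$$|\partial_vf(x+sv)-\partial_vf(x)|\le L|s|^{p-1}\quad\text{for all }x\in\mathbb R^d,\ s\in\mathbb R.$$

**Theorem 1.** *Under Assumptions 1–3, the following holds with probability at least $1-1/\ell$. The algorithm stops within*
$$T^*=\frac{50\,d^2\Delta}{\varepsilon^3}+\frac{\ell^{40}}{\varepsilon^2}$$
*instants. For every unit vector $v$, every $p\in[p_0,2]$ and every $L\ge2^{-\ell}$ such that $f$ is $(p,L)$-smooth along $v$, its output satisfies*
$$|\partial_vf(\hat x)|\le\frac{400}{p-1}\,d^{\frac1p-\frac12}\,L^{\frac1p}\,\varepsilon^{1-\frac1p}.\tag{1}$$
*In particular, let $\|\cdot\|_\diamond$ be any norm, with dual $\|\cdot\|_*$, such that $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|_\diamond$ and $L\|v\|_\diamond^2\ge2^{-\ell}\|v\|^2$ for all $x,y,v$. Then*
$$\|\nabla f(\hat x)\|_*\le400\sqrt{L\varepsilon}.\tag{2}$$

A diminishing schedule removes both parameters. In epoch $k=1,2,\dots$, run the algorithm afresh with
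$$\varepsilon_k=2^{-k},\qquad\ell_k=\lfloor2^{k/40}\rfloor,$$
and allot it $51d^28^k$ instants. An epoch that cannot be completed returns $x_{\rm init}$. Let $\hat x(T)$ be the output of the last epoch that has ended by time $T$.

**Corollary 1.** *Under Assumptions 1 and 2, almost surely the following holds. For every norm in which $\nabla f$ is $L$-Lipschitz with $L>0$, and all large $T$,*
$$\|\nabla f(\hat x(T))\|_*^2\le CL\,(d^2/T)^{1/3}.$$
*For every unit vector $v$ along which $f$ is $(p,L)$-smooth with $L>0$, and all large $T$,*
$$|\partial_vf(\hat x(T))|\le\frac{C}{p-1}\,d^{\frac1p-\frac12}L^{\frac1p}\,(d^2/T)^{\frac{p-1}{3p}}.$$

Theorem 1 also quantifies the transient. For fixed $p_0$, it applies to every epoch after a time polynomial in $d$, $B$ and the logarithms of the smoothness constants.

For comparison, the noisy bound of [2] is of order $\bar b\sqrt n\,d^2\varepsilon^{-3}$ for squared Euclidean gradient $\varepsilon$, where $\bar b$ is a root-mean-square delay. The centralized bound of [7] is of order $d^2\varepsilon^{-3}$ for Lipschitz gradients. Both use tuned parameters and concern additive noise of bounded variance. Theorem 1 has the centralized dependence on $d$ and $\varepsilon$ in every norm at once, and its leading term contains neither $B$ nor $n$. It concerns one output point, whereas [1], [2] bound an average along the trajectory.

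## IV. Examples

Let $f(x)=\phi(Mx)$, where $\phi$ has a $1$-Lipschitz gradient and $M$ is an unknown invertible matrix of units and couplings. Suppose the singular values of $M$ range from $1$ to $\kappa$, and the goal is $\|\nabla\phi(Mx)\|^2=O(\varepsilon)$. Converting the tuned Euclidean guarantee gives a time of order $\kappa^6d^2\varepsilon^{-3}$. Applying (2) to the norm $\|Mv\|$ gives
$$O(d^2\varepsilon^{-3})+\operatorname{poly}\big(d,B,\log(\kappa/\varepsilon)\big)\,\varepsilon^{-2}.$$
The leading term is what the tuned method would achieve if it were told $M$.

Next, suppose the cost has a $|x^1|^{3/2}$-type singularity in the action of agent 1 and is $(2,L_i)$-smooth along the unit vectors of every other block $i$. The smoothness assumption of [1], [2] then fails. By Corollary 1, the partial gradient of agent 1 is $O(T^{-1/9})$. Every other agent retains the faster rate $O(\sqrt{L_i}\,T^{-1/6})$. No agent needs to know which block is rough.

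## V. Proof of Main Result

We first bound the cost of a measurement and the number of covariances that can be refuted. We then show that a typical round makes progress, refutes $\Sigma$, or reaches an audit. Last, we show that an audit that refutes nothing has found a stationary point.

Assumption 3 is in force throughout. It implies $2d\le\ell^{p_0-1}\le\ell$, $p_0-1\ge1/\ell$ and $\ell^{30}\le\Lambda\le2\ell^{30}$.

We begin with standard facts about Gaussian smoothing.

**Lemma 1.** *Let $\varphi$ be measurable with $|\varphi|\le m$, and let $\Gamma\succ0$.*

*(a) There is an explicit polynomial $h$ with $\mathbb Eh(z)^2\le k!\prod_i|w_i|_\Gamma^2$ such that*
$$\partial_{w_1}\cdots\partial_{w_k}P_\Gamma\varphi(x)=\mathbb E[\varphi(x+\Gamma^{1/2}z)h(z)].$$
*In particular, this derivative is at most $m\sqrt{k!}\prod_i|w_i|_\Gamma$ in absolute value.*

*(b) $\|\nabla^kP_I\varphi(x)\|_F\le m\sqrt{k!}$.*

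*(c) Along a smooth path of positive definite matrices, $\frac d{du}P_{\Gamma(u)}\varphi=\frac12\langle\nabla^2P_{\Gamma(u)}\varphi,\Gamma'(u)\rangle$.*

*Proof.* Differentiate the Gaussian density. The polynomial $h$ is the $k$th Hermite tensor applied to the vectors $\Gamma^{-1/2}w_i$. Its second moment is the permanent of their Gram matrix, which gives (a). Part (b) is Bessel's inequality for the Hermite expansion, and (c) is the heat equation. ∎

The next lemma says that a center dominates the whole set and can be removed only a few times.

**Lemma 2.** *Let $\mathcal K$ be closed and convex with $2^{-8\ell}\mathcal K_0\subseteq\mathcal K\subseteq\mathcal K_0$. Let $\Sigma$ and $\Sigma'$ be its centers for $\psi=\det^{1/d}$ and $\psi(X)=g^\top Xg$, where $g\neq0$. Both are positive definite members of $\mathcal K$, and every $Y\in\mathcal K$ satisfies*
$$\operatorname{tr}(\Sigma^{-1}Y)\le2d,\qquad g^\top Yg\le2g^\top\Sigma'g.\tag{3}$$
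*Fix either $\psi$. In a decreasing sequence of such sets, at most $25\ell^3$ sets can omit the $\psi$-center of their predecessor.*

*Proof.* A center lies in the interior of $\mathcal K$, so it is positive definite. Let $k=d^2$ and $D=d(d+1)/2\le k$, and let $X$ have density proportional to $\psi^k$ on $\mathcal K$.

For $\theta>0$, the map $X\mapsto(X+\theta Y)/(1+\theta)$ sends $\mathcal K$ into itself. Since $\psi$ is homogeneous of degree one, a change of variables gives
$$\mathbb E\big[(\psi(X+\theta Y)/\psi(X))^k\big]\le(1+\theta)^{D+k}.$$
The ratio is at least one. Subtract one, divide by $\theta$, and apply Fatou's lemma as $\theta\to0$. This yields $\mathbb E\langle\nabla\log\psi(X),Y\rangle\le2$. For the two choices of $\psi$, it reads
$$\mathbb E\operatorname{tr}(X^{-1}Y)\le2d,\qquad \mathbb E\big[g^\top Yg/g^\top Xg\big]\le2.$$
Both integrands are convex in $X$, so Jensen's inequality gives (3).

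The density is log-concave. Grünbaum's inequality, in the form of [16, Lemma 5.12], states that every halfspace containing the mean of a log-concave distribution has probability at least $1/e$. Omitting the center therefore multiplies $\int_{\mathcal K}\psi^k$ by at most $1-1/e$. By homogeneity, this integral is always at least $2^{-16\ell d^2}\int_{\mathcal K_0}\psi^k$. The number of omissions is thus at most $16\ell d^2\ln2/\ln\frac e{e-1}\le25\ell^3$. ∎

We now describe the measurements.

**Lemma 3.** *Each measurement can be made in $C\ell^{29}\varepsilon^{-2}$ instants so that, conditionally on the past, it is accurate with probability at least $1-2^{-5\ell}$.*

*Proof.* In Step 6 we have $|q|_{\Sigma'}=1$, and hence $qq^\top\preceq\Sigma'$. Since $\mathcal K$ only shrinks during a round, (3) applies with $Y=\Sigma'$. Therefore
$$|q|_\Sigma^2\le2d,\qquad |q|_\Sigma|w|_\Sigma\le\ell^{-3/2},\qquad |q|_{\Gamma(u)}\le(u(1-u))^{-1/2}.\tag{4}$$

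Express each measured quantity in the basis formed by the columns of $\Sigma^{1/2}$. Every entry then has the form
$$\int\partial_{w_1}\cdots\partial_{w_k}P_{\Gamma_\theta}f(y_\theta)\,\nu(d\theta),\qquad k\le4,$$
for a known signed measure $\nu$. Define its weight by $W=\int\prod_i|w_i|_{\Gamma_\theta}\,|\nu|(d\theta)$. The weights are bounded as follows.

- For $V(y,s)$, we have $W\le s^{-1/2}\ln(1/u_0)\le6\ell^{11}$.
- For $A_1$ and $A_2$, (4) gives $W\le\int_0^1(u(1-u))^{-1/2}(\tau+(1-\tau)u)^{-1}du=\pi\tau^{-1/2}$.
- For the two gradients, $W\le\tau^{-1/2}$.
- For $\bar A$, $A_3$ and the difference of values, $W\le2$.

Draw $\theta$ in proportion to its contribution to $W$. By Lemma 1(a), one reading times a known factor is then an unbiased estimate of the entry, with second moment at most $24W^2\le C\ell^{22}$. The errors of successive estimates are martingale differences.

By Chebyshev's inequality, the mean of $C\ell^{26}\varepsilon^{-2}$ such estimates is within $\varepsilon/(2d^2)$ of the entry with conditional probability at least $3/4$. The median of $C\ell$ means fails with probability at most $2^{-6\ell}$. There are at most $d^2\le\ell^2$ entries. All the actions can be chosen in advance, so one wait of $\ell\ge B$ instants suffices. ∎

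Call a vector $v$ *flat* if $\|v\|\le2^\ell$ and, for some $p\in[p_0,2]$,
$$f\text{ is }\Big(p,\ \tfrac1{12}(p-1)\,\varepsilon\, d^{p/2-1}\Big)\text{-smooth along }v.\tag{5}$$
The tests never discard a flat vector.

**Lemma 4.** *As long as all measurements are accurate:*

*(a) $\mathcal K$ contains $vv^\top$ for every flat $v$, and $\mathcal K\supseteq2^{-8\ell}\mathcal K_0$. In particular, $|v|_\Sigma^2\le2d$ for flat $v$.*

*(b) If $X$ survives the test of $A$, then $|\langle A,X\rangle|\le3\varepsilon$.*

*(c) If $\Sigma$ survives the test of $V(y,s)$, then $|P_{s\Sigma}f(y)-f(y)|\le2\sqrt s\,\varepsilon$.*

*Proof.* Every $v$ with $\|v\|\le2^{-3\ell}$ is flat with exponent $p_0$. Indeed, $L_0\|v\|^{p_0}\le2^{-2\ell}$, while the constant in (5) is at least $2^{-\ell}\ell^{-3/2}/12$. The convex hull of the corresponding matrices $vv^\top$ is $2^{-8\ell}\mathcal K_0$. So the first claim in (a) implies the others, using (3).

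That claim holds initially, and we proceed by induction over the tests. By (3), every $X\in\mathcal K$ satisfies
$$|\langle\hat A-A,X\rangle|\le\frac\varepsilon{2d}\operatorname{tr}(\Sigma^{-1}X)\le\varepsilon.$$
This proves (b). It also reduces (a) to showing that $|v^\top Av|\le\varepsilon$ for every flat $v$ and every tested $A$.

Let $v$ be flat with exponent $p$, and put $\lambda=(p-1)\varepsilon/6$. Suppose $\Gamma\succeq u\Sigma$. Since $vv^\top\preceq2d\Sigma$, we have $\Gamma/2\succeq a^2vv^\top$ with $a^2=u/(4d)$. For $\xi\sim\mathcal N(0,1)$,
$$\partial_v^2P_{a^2vv^\top}f(x)=a^{-1}\mathbb E\big[\xi\,(\partial_vf(x+a\xi v)-\partial_vf(x))\big].$$
Apply (5) and $\mathbb E|\xi|^p\le1$. Further smoothing does not increase a supremum, so
$$\sup|\partial_v^2P_{\Gamma/2}f|\le\tfrac1{12}(p-1)\varepsilon\,(u/4)^{p/2-1}\le\lambda u^{p/2-1}.$$

Now write $P_\Gamma=P_{\Gamma/2}P_{\Gamma/2}$, and let the outer factor absorb $\partial_q$ and $\partial_w$ through Lemma 1(a). Using (4) and $\Gamma(u)\succeq u\Sigma$, we obtain
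$$|v^\top\bar Av|\le\lambda,\qquad |v^\top V(y,s)v|\le\lambda s^{-1/2}\int_0^su^{p/2-1}du\le2\lambda,$$
$$|v^\top A_1v|,\ |v^\top A_2v|\le\sqrt2\,\lambda\int_0^1u^{(p-3)/2}(1-u)^{-1/2}du\le\sqrt2\,\lambda\Big(\frac2{p-1}+2\Big),$$
$$|v^\top A_3v|\le2\sqrt2\,\lambda\,\ell^{-3/2}\ln(1/\varepsilon).$$
In the middle line, the integrand is at most $u^{(p-3)/2}+(1-u)^{-1/2}$. Each bound is at most $\varepsilon$, which proves (a).

For (c), Lemma 1(c) gives
$$\langle V(y,s),\Sigma\rangle=2s^{-1/2}\big(P_{s\Sigma}f(y)-P_{u_0\Sigma}f(y)\big).$$
Also, $|P_{u_0\Sigma}f-f|\le L_0(u_0\operatorname{tr}\Sigma)^{p_0/2}\le2^{-2\ell}\le\frac12\sqrt\tau\,\varepsilon$. Now apply (b). ∎

We turn to Step 1. Rounding the readings to signs makes the second moment of each increment exactly proportional to $\Sigma$. The cost of the noise is therefore a quantity that can be tested. Put
$$g_k=\Sigma^{1/2}\nabla P_\Sigma f(x_k),\qquad G=\frac1N\sum_{k<N}\|g_k\|^2.$$

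**Lemma 5.** *Conditionally on the start of a round, with probability at least $1/2$,*
$$P_\Sigma f(x_N)-P_\Sigma f(x_0)\le\Lambda\Big(-\frac{dG}{2\varepsilon}+\frac12\langle\bar A,\Sigma\rangle+5\varepsilon\Big).\tag{6}$$

*Proof.* Condition on the history up to $x_k$, and let $F(\zeta)=P_\Sigma f(x_k+\Sigma^{1/2}\zeta)$. By Lemma 1(b), $\|\nabla^jF\|_F\le\sqrt{j!}$ everywhere. Write $H=\nabla^2F(0)$, $\mathcal T=\nabla^3F(0)$ and $b_i=\sum_j\mathcal T_{ijj}$. Then $\|g_k\|\le1$ and $\|b\|^2\le6d$.

The vectors $\zeta_j=\sigma_jz_j$ are independent and identically distributed, with
$$\mu:=\mathbb E\zeta_j=2g_k,\qquad\mathbb E\zeta_j\zeta_j^\top=I.$$
Their sum $Z$ satisfies $\mathbb E\|Z\|^4\le3\ell^4d^2$ and
$$\mathbb E\,Z^\top HZ=\ell\operatorname{tr}H+\ell(\ell-1)\mu^\top H\mu,$$
$$\mathbb E\,\mathcal T[Z^{\otimes3}]=\ell\,\mathbb E\,\mathcal T[\zeta_1^{\otimes3}]+3\ell(\ell-1)\,b^\top\mu+\ell(\ell-1)(\ell-2)\,\mathcal T[\mu^{\otimes3}].$$
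Moreover,
$$|\mathbb E\,\mathcal T[\zeta_1^{\otimes3}]|^2\le\mathbb E\big(\mathcal T[z^{\otimes3}]\big)^2=6\|\mathcal T\|_F^2+9\|b\|^2\le90d.$$
Taylor's formula with a fourth-order remainder now gives
$$\begin{aligned}\mathbb EF(-\eta Z)-F(0)\le{}&-2\eta\ell\|g_k\|^2+\tfrac12\eta^2\ell\operatorname{tr}H+\big(3(\eta\ell)^2+4(\eta\ell)^3\big)\|g_k\|^2\\&+2\eta^3\ell\sqrt d+\eta^3\ell^2\sqrt{6d}\,\|g_k\|+\eta^4\ell^4d^2.\end{aligned}$$
The second-to-last term is at most $\frac12\eta\ell\|g_k\|^2+3d\eta^5\ell^3$. Since $\eta d=\varepsilon\le\ell^{-3}$, we conclude that
$$\mathbb EF(-\eta Z)-F(0)\le-\eta\ell\|g_k\|^2+\eta^2\ell\big(\tfrac12\operatorname{tr}H+4\varepsilon\big).$$
Summed over $k$, the right side equals $\Lambda\big(-dG/\varepsilon+\frac12\langle\bar A,\Sigma\rangle+4\varepsilon\big)$.

For the fluctuations, write $F(-\eta Z)-F(0)=-\eta g_k^\top Z+R$ with $|R|\le\eta^2\|Z\|^2/\sqrt2$. The conditional variance is at most $2\eta^2\ell\|g_k\|^2+3\eta^4\ell^4d^2$. These variances sum to at most $2\Lambda G+3\Lambda\ell^3\varepsilon^2$.

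The Dubins–Savage inequality [17] states that a martingale $M_k$ with $M_0=0$ and accumulated conditional variance $Q_k$ satisfies
$$\mathbb P(\exists k:\ M_k\ge a+\theta Q_k)\le(1+a\theta)^{-1}\qquad(a,\theta>0).$$
Take $a=\Lambda\varepsilon/4$ and $\theta=1/(4\ell^3\varepsilon)$, so that $a\theta\ge1$. With probability at least $1/2$, the total fluctuation is then at most $\Lambda\varepsilon+\Lambda dG/(2\varepsilon)$. This proves (6). ∎

The next lemma is the main step. A direction of interest may have $\Sigma$-length of order $\sqrt d$. Comparing the gradients at smoothings $\tau\Sigma$ and $\Sigma$ along the straight path would lose that factor. The path $\Gamma(u)$ avoids the loss by bending toward $\Sigma'$, under which $q$ has length one.

**Lemma 6.** *If all measurements are accurate and the algorithm outputs $y$, then $|\partial_vP_{\tau\Sigma}f(y)|\le27\varepsilon$ for every flat $v$.*

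*Proof.* If $|v'|_\Sigma^2\le2d$, accuracy gives $|g^\top v'-\partial_{v'}P_{\tau\Sigma}f(y)|\le\varepsilon$. This applies to flat vectors and to $q$, and it settles the case $g=0$.

Otherwise, consider the last pass through Step 6, which both $\Sigma$ and $\Sigma'$ survive. By Step 4 and (4),
$$|\partial_qP_\Sigma f(\bar x)|\le\sqrt{2d}\cdot8\varepsilon/\sqrt d\le12\varepsilon.$$

We first move from $\bar x$ to $y$. By Lemma 1(c),
$$\partial_qP_\Sigma f(y)-\partial_qP_\Sigma f(\bar x)=\int_0^1\partial_q\partial_wP_{\Sigma/\varepsilon}f(\bar x+sw)\,ds-\tfrac12\langle A_3,\Sigma\rangle.$$
By Lemma 1(a) and (4), the integral is at most $\sqrt2\,\ell^{-3/2}\varepsilon$ in absolute value. By Lemma 4(b), the whole difference is at most $2\varepsilon$ in absolute value.

We next move from $\Gamma(1)=\Sigma$ to $\Gamma(0)=\tau\Sigma$. Since $\Gamma'(u)=(1-\tau)\Sigma+(1-2u)\Sigma'$,
$$\partial_qP_\Sigma f(y)-\partial_qP_{\tau\Sigma}f(y)=\tfrac12(1-\tau)\langle A_1,\Sigma\rangle+\tfrac12\langle A_2,\Sigma'\rangle.$$
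This is at most $3\varepsilon$ in absolute value.

Adding these bounds and the measurement error gives $\sqrt{g^\top\Sigma'g}=g^\top q\le18\varepsilon$. For flat $v$ we have $vv^\top\in\mathcal K$, so (3) gives $|g^\top v|\le18\sqrt2\,\varepsilon\le26\varepsilon$. One more measurement error completes the proof. ∎

It remains to remove the smoothing $\tau\Sigma$. We use a barycentric spanner, as in [18]. The flat vectors form a bounded set that spans $\mathbb R^d$. Fix flat vectors $v_1,\dots,v_d$ whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, every flat vector equals $\sum_ic_iv_i$ with $|c_i|\le2$.

Let $h=\ell^{-9}$. In an audit, put $r=f-P_{\tau\Sigma}f$, and call a point *good* if $|r|\le2\sqrt\tau\,\varepsilon$ there. Call the audit *misleading* if every $y_j$ is good but one of $y,y+hv_1,\dots,y+hv_d$ is not.

**Lemma 7.** *(a) Given any history with accurate measurements up to the start of an audit, that audit is misleading with probability at most $2\ell^{-9/2}$.*

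*(b) If all measurements are accurate and an audit that is not misleading outputs $y$, then $|\partial_vf(y)|\le33\varepsilon$ for every flat $v$.*

*Proof.* (a) Let $\beta$ be the fraction of the ellipsoid that is not good. If $\beta>\ell^{-6}$, all the $y_j$ are good with probability at most $e^{-\ell}$.

Suppose instead that $\beta\le\ell^{-6}$. Since $|v_i|_\Sigma\le\sqrt\ell$, the point $y+hv_i$ leaves the ellipsoid with probability at most $dh\sqrt\ell/\ell^{-2}\le\ell^{-11/2}$. It lies inside and is not good with probability at most $\beta$. A union bound over $d+1\le\ell$ points proves (a).

(b) By Lemma 4(c), every $y_j$ is good. Hence $y$ and all the points $y+hv_i$ are good. The function $r$ satisfies (5) along $v_i$ with twice the constant. The mean value theorem therefore gives
$$|\partial_{v_i}r(y)|\le\frac{4\sqrt\tau\,\varepsilon}h+\frac\varepsilon6h^{p_0-1}\le\frac{4\varepsilon}\ell+\frac\varepsilon{12d}\le\frac{3\varepsilon}d.$$
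It follows that $|\partial_vr(y)|\le6\varepsilon$ for every flat $v$. Add the bound of Lemma 6. ∎

We can now combine the lemmas.

*Proof of Theorem 1.* Call a round *lucky* if (6) holds and the index chosen in Step 4 is among the $\lceil N/2\rceil$ indices with the smallest $\|g_k\|$. We regard this index as drawn even if the round ends earlier, and we count rounds after termination as lucky. By Lemma 5, each round is lucky with conditional probability at least $1/4$.

Let $R_0=\lfloor2\Delta/(\Lambda\varepsilon)\rfloor+25\ell^3+1$, and consider three events.

- Every measurement begun by time $T^*$ is accurate. Since $T^*\le2^{4\ell}$, this fails with probability at most $2^{-\ell}$.
- At least $R_0$ of the first $8R_0$ rounds are lucky. By the Chernoff bound, this fails with probability at most $e^{-R_0/4}$.
- None of the first $25\ell^3+1$ audits is misleading.

For these probability bounds we stop the process at the first inaccurate measurement, so that it is always well defined. By Lemma 7(a), all three events hold with probability at least
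$$1-2^{-\ell}-e^{-R_0/4}-52\ell^{-3/2}\ge1-1/\ell.$$
Assume from now on that they hold.

We claim that every lucky round accepts, removes $\Sigma$, or produces the output. Suppose that $\Sigma$ survives Step 2 and Step 3 does not accept. Then (6) and Lemma 4(b),(c) give
$$-2\Lambda\varepsilon<f(x_N)-f(x_0)\le\Lambda\Big(-\frac{dG}{2\varepsilon}+7\varepsilon\Big).$$
Thus $G<18\varepsilon^2/d$. The chosen index has $\|g_k\|\le\sqrt{2G}<6\varepsilon/\sqrt d$, so Step 4 proceeds to the audit. By Lemmas 2 and 4(a), an audit removes $\Sigma'$ at most $25\ell^3$ times. It must therefore end by removing $\Sigma$ or by producing the output. This proves the claim.

Each acceptance lowers $f(x)$ by at least $\Lambda\varepsilon/2$, and $x$ changes in no other way. By Lemma 2, at most $25\ell^3$ rounds remove $\Sigma$. Hence the algorithm stops by the $R_0$th lucky round. It uses at most $8R_0$ rounds and at most $25\ell^3+1$ audits.

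Step 1 takes $2N\ell=2\Lambda d^2\varepsilon^{-2}$ instants. By Lemma 3, Steps 2–4 take at most $\Lambda d^2\varepsilon^{-2}$. An audit makes at most $2\ell^7$ measurements. The total time is at most
$$24R_0\Lambda d^2\varepsilon^{-2}+C\ell^{39}\varepsilon^{-2}\le48d^2\Delta\,\varepsilon^{-3}+C\ell^{39}\varepsilon^{-2}\le T^*.$$

Finally, let $f$ be $(p,L)$-smooth along a unit vector $v$, with $L\ge2^{-\ell}$. Define $\rho>0$ by
$$L\rho^p=\tfrac1{12}(p-1)\,\varepsilon\,d^{p/2-1}.$$
Then $\rho\le2^\ell$, and $\rho v$ is flat. Lemma 7(b) gives $|\partial_vf(\hat x)|\le33\varepsilon/\rho$, which implies (1).

Under the hypothesis of (2), $f$ is $(2,L\|v\|_\diamond^2)$-smooth along each unit vector $v$. So (1) gives $|\partial_vf(\hat x)|\le400\sqrt{L\varepsilon}\,\|v\|_\diamond$, which is (2). ∎

*Proof of Corollary 1.* Assumption 3 holds for all large $k$. Since $\Delta\le1$ and $\ell_k^{40}\le1/\varepsilon_k$, we have $T^*\le51d^28^k$, so the allotted time suffices. Because $\sum_k1/\ell_k<\infty$, the Borel–Cantelli lemma shows that almost surely the conclusion of Theorem 1 holds in all but finitely many epochs.

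For any given norm or direction, the lower bound involving $2^{-\ell_k}$ eventually holds. If $k$ is the last epoch that has ended by time $T$, then
$$T<\sum_{j\le k+1}51d^28^j\le512\,d^28^k.$$
Hence $\varepsilon_k\le8(d^2/T)^{1/3}$. Substitute this into (1) and (2). ∎

## VI. Conclusion

Cooperating agents can learn how to smooth an unknown nonconvex cost from noisy, delayed readings. To leading order, they attain the tuned Euclidean rate in every norm at once, and each direction converges at a rate set by its own smoothness.

The result has several limitations. The exponent in $\ell^{40}$ is far too large for practical use, and the algorithm assumes shared randomness and exact computation of the centers. The leading term scales with the range of the readings rather than their variance. For $p<2$, the bound carries a factor $d^{1/p-1/2}$ that may be avoidable. We compare against the best known tuned rates and do not prove a matching lower bound.
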